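# Optimal Additive Error for Differentially Private Minimum Spanning Trees in Euclidean Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of a minimum spanning tree of $n$ points in $\mathbb R^d$ under ρ-dist privacy, which hides a displacement of any one point by at most $\rho$. Zou, Epasto, Das and Fan (2026) obtained a $(1+O(\eta))$-approximation with additive error $\tilde O(n\rho\log(1/\delta)/(\varepsilon\eta^2))$. We remove the multiplicative factor and determine the optimal additive error. For $\delta\le 1/n$, our polynomial-time algorithm has error

$$O\Big(\frac{n\rho}{\varepsilon}\big(\sqrt{k\ln n}+\ln n\big)\Big),\qquad k=\min\{d,\;n,\;\ln(1/\delta)\}.$$

This is $O(n\rho\sqrt{\ln n\,\ln(1/\delta)}/\varepsilon)$ in every dimension, and the general bound also covers pure privacy. For $\varepsilon\le1$ and $\delta\le\min\{1/n,\varepsilon^2\}$, we prove a lower bound that matches up to a constant whenever $k\le n^{1-\Omega(1)}$. We also determine the optimal error on complete graphs in this range, and we give a private affinity clustering algorithm that keeps the non-private approximation ratio 2.

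## 1 INTRODUCTION

Similarity graphs over embeddings are a common input to clustering, and a minimum spanning tree (MST) is one of their most useful summaries. When the embeddings describe people, the edges of the tree can reveal where an individual's point lies. Differential privacy (DP; Dwork et al., 2006) limits this leakage. We use the geometric version of Epasto et al. (2023).

**Definition 1.** *Datasets $X,X'\in(\mathbb R^d)^n$ are neighbors if they differ in one point only, and by Euclidean distance at most $\rho$. An algorithm $M$ is $(\varepsilon,\delta)$-ρ-dist DP if, for all neighbors and all events $O$,*

$$\Pr[M(X)\in O]\le e^\varepsilon\Pr[M(X')\in O]+\delta.$$

Moving one point can change $n-1$ edge weights, so noise on the edges is expensive. Noise on the coordinates causes an error that grows with $d$. Zou et al. (2026) avoid both costs by projecting to a low dimension, but the projection loses a fraction of the optimum. That loss grows with the scale of the data, even when $\rho$ stays fixed. We show that it can be avoided while also reducing the additive term.

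### 1.1 Related Works

**Euclidean graphs.** The closest work is Zou et al. (2026). For $0<\delta<n^{-4}$, their Theorem 13 gives a tree of cost

$$(1+O(\eta))\,\mathrm{OPT}+\tilde O\big(n\rho\log(1/\delta)/(\varepsilon\eta^2)\big).$$

Their purely additive bounds are $\tilde O(n\rho\sqrt d/\varepsilon)$ and $\tilde O(n\rho\sqrt\Delta/\varepsilon)$, where $\Delta$ is the maximum degree. Their Euclidean lower bound is $\Omega(n\rho/e^\varepsilon)$. For the related problem of matching private points to public points, Hu et al. (2026) prove the tight rate $\Theta(n\min\{d,\log n\}/\varepsilon)$ under pure metric privacy. In our problem both ends of every edge are private, and the pure-privacy error keeps growing after $d$ passes $\log n$.

**General graphs.** Sealfon (2016) introduced private MST with private edge weights. For $\ell_1$-neighboring weights, the optimal error is $\Theta(n\log n/\varepsilon)$, both for $\delta=0$ (Hladík and Tětek, 2025) and for polynomially small $\delta$ (Imola et al., 2026). Algorithms for $\ell_\infty$-neighboring weights apply to our setting. Their errors grow as $n^2\log n$ under pure DP and roughly $n^{3/2}$ under approximate DP (Pinot, 2018; Hladík and Tětek, 2025; Pagh et al., 2025).

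**Earlier ideas that we use.** Kenthapadi et al. (2012) correct noisy squared distances by subtracting the expected contribution of the noise. Comparing an exact point with an encoded one is known in similarity search as asymmetric distance computation (Jégou et al., 2011). Pinot (2018) selects tree edges with the exponential mechanism of McSherry and Talwar (2007), inside Prim's algorithm. Our pure-DP noise is the $K$-norm noise of Hardt and Talwar (2010). The lower bounds draw on their packing method, on correlation tests from tracing attacks (Dwork et al., 2015), and on the use of group privacy to obtain a dependence on $\delta$ (Steinke and Ullman, 2016).

### 1.2 Problem Setting

The input consists of a public connected graph $([n],E)$ with $n\ge2$ and a private dataset $X=(x_1,\dots,x_n)$. Write $w_{uv}=\|x_u-x_v\|$, where all norms are Euclidean. The output is a spanning tree $T\subseteq E$. Its *error* is $\mathrm{Cost}(T)-\mathrm{OPT}$, where $\mathrm{Cost}(T)=\sum_{e\in T}w_e$ and $\mathrm{OPT}$ is the least cost of a spanning tree.

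The *optimal error* is the infimum of all $\alpha$ such that some private algorithm has error at most $\alpha$ with probability at least $2/3$ on every input. Throughout,

$$k=\min\{d,\;n,\;\ln(1/\delta)\},\qquad \ln(1/0)=\infty.$$

Running times assume real arithmetic and exact sampling. In constructions and proofs we rescale the data so that $\rho=1$.

### 1.3 Our Results

Our main result is a purely additive guarantee.

**Theorem 2** (Informal version of Theorem 9). *For $0\le\delta\le1/n$, there is an efficient $(\varepsilon,\delta)$-ρ-dist DP algorithm whose error is $O\big(\frac{n\rho}{\varepsilon}(\sqrt{k\ln n}+\ln n)\big)$ with high probability.*

Zou et al. show that general graphs require additive error $\Omega(\rho n^{3/2})$ under a node-level analogue of Definition 1. Theorem 2 shows that their separation between Euclidean and general graphs holds without any multiplicative slack. We complement it with a lower bound.

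**Theorem 3** (Informal version of Theorems 10 and 12). *Every $(\varepsilon,\delta)$-ρ-dist DP algorithm has error $\Omega\big(\frac{n\rho}{\varepsilon}(\sqrt{k\ln(2n/k)}+\ln n)\big)$ on some input.*

**Corollary 4.** *Fix $c>0$. Let $n$ be sufficiently large, $0<\varepsilon\le1$, $0\le\delta\le\min\{1/n,\varepsilon^2\}$ and $k\le n^{1-c}$. The optimal error is*

$$\Theta\Big(\frac{n\rho}{\varepsilon}\big(\sqrt{k\ln n}+\ln n\big)\Big)\quad\text{for the worst edge set }E,$$

$$\Theta\Big(\frac{n\rho}{\varepsilon}\min\big\{k,\sqrt{k\ln n}\big\}\Big)\quad\text{for the complete graph.}$$

For $\delta=n^{-\Theta(1)}$ in this range, the worst-case answer is $\Theta(n\rho\ln n/\varepsilon)$. Theorem 12 shows that even an approximation ratio of order $\sqrt n$ does not reduce it. Section 4 gives the application to affinity clustering.

Two questions remain open. When both $d$ and $\ln(1/\delta)$ are at least $n^{1-o(1)}$, our bounds can differ by a factor of up to $O(\sqrt{\ln n})$. When $k\gg\ln n$, we do not determine how much multiplicative slack can help. Also, unlike the algorithm of Zou et al., ours does not produce a synthetic dataset.

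## 2 PRIVATE MST IN EUCLIDEAN GRAPHS

Section 2.1 treats complete graphs in low dimension. Section 2.2 bounds the effect of inexact choices in Borůvka's algorithm, and Section 2.3 shows how to make those choices privately.

### 2.1 Warm up I: Perturbing coordinates in low dimension

Add to each point independent noise with density proportional to $e^{-\varepsilon\|z\|}$, and return an MST of the noisy points.

**Theorem 5.** *This algorithm is $(\varepsilon,0)$-ρ-dist DP. If $E$ is complete, its expected error is at most $12nd\rho/\varepsilon$.*

The proof is in Appendix B.1. We need this result only for complete graphs with $d<\ln n$.

### 2.2 Warm up II: Borůvka's algorithm with inexact choices

Let $F$ be a forest on $[n]$, initially empty. In one *round*, every component $C$ of $F$ chooses an *outgoing arc*, meaning a pair $(u,v)$ with $u\in C$, $v\notin C$ and $\{u,v\}\in E$. The *slack* of this choice is $w_{uv}$ minus the least weight of an edge leaving $C$.

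The chosen arcs form a directed graph on the components, with out-degree one and no loops. Each weakly connected piece therefore contains exactly one directed cycle. To *merge*, we discard one arc of each cycle, using a fixed rule that depends only on vertex labels, and add the remaining edges to $F$.

**Lemma 6.** *Round $t$ starts with at most $n/2^{t-1}$ components. The process ends with a spanning tree whose error is at most the total slack of the retained arcs.*

The proof is in Appendix B.2. Since later rounds make few choices, they can be given small privacy budgets.

### 2.3 Optimal utility via noisy spheres

Suppose every point is perturbed to $y_v=x_v+z_v$, with $z_v\sim\mathcal N(0,\sigma^2I_d)$. Even after its bias is removed, $\|y_u-y_v\|^2$ contains the term $2\langle z_u,z_v\rangle$, which is of order $\sigma^2\sqrt d$. We avoid this term by perturbing only one end of each arc.

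Each vertex $v$ releases a *noisy sphere* $H_v=(y_v,c_v)$. Its center is $y_v=x_v+z_v$. Its squared radius $c_v=\|z_v\|^2+\xi_v$ is a noisy version of the realized value $\|z_v\|^2$, and is allowed to be negative. The classical power of a point $x$ with respect to this sphere is $P_v(x)=\|x-y_v\|^2-c_v$. Expanding gives

$$P_v(x_u)=w_{uv}^2-2\langle x_u-x_v,z_v\rangle-\xi_v. \tag{1}$$

Only a one-dimensional projection of $z_v$ appears in (1). Evaluating $P_v(x_u)$ requires the exact point $x_u$. In a round of Borůvka's algorithm, however, only the component containing $u$ needs these values. One private selection per round therefore protects $x_u$, however many other components attach to $u$.

For a parameter $\kappa\ge\ell:=7\ln n$, set

$$B=\frac{24\kappa}{\varepsilon},\qquad \tau=\frac{24\sqrt{\kappa\ell}}{\varepsilon},\qquad S=\frac{7B}{\tau}=7\sqrt{\kappa/\ell}.$$

Note that $\tau\le B$. We estimate the distance from $x$ to $x_v$ by

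$$f_v(x)=\sqrt{\max\{P_v(x),\tau^2\}}.$$

We use two kinds of spheres. All noise variables are independent.

- **Gaussian spheres**, for $0<\delta\le1/n$ and $\varepsilon\le\ln(1/\delta)$. Let $\kappa=7\ln(1/\delta)$ and $\sigma^2=B^2/(2\kappa)$. Draw $z_v\sim\mathcal N(0,\sigma^2I_d)$ and $\xi_v\sim\mathrm{Lap}(2\sigma^2)$.
- **Pure spheres**, for data in $\mathbb R^\kappa$ with an integer $\kappa\ge\ell$. Let $b=4/\varepsilon$. Draw $z_v$ with density proportional to $e^{-\|z\|/b}$, and draw $\zeta_v\sim\mathrm{Lap}(b)$. Put $r_v=\|z_v\|+\zeta_v$ and $c_v=\min\{r_v^2,B^2\}$, which defines $\xi_v=c_v-\|z_v\|^2$.

For pure spheres, Lemma 7 and Theorem 8 are to be read with $\delta=0$.

**Lemma 7.** *Both constructions have the following properties.*

*(a) Accuracy. With probability at least $1-4n^2e^{-\ell}$, we have $|f_v(x_u)-w_{uv}|\le2\tau$ for all $u\ne v$.*

*(b) Privacy. The release of $H=(H_1,\dots,H_n)$ is $(\varepsilon/2,\delta/2)$-DP.*

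*(c) Stability. Fix neighbors $X,X'$ that differ at $u$. With probability at least $1-\delta/2$ over $(H_v)_{v\ne u}$, we have $|f_v(x_u)-f_v(x'_u)|\le S$ for all $v\ne u$.*

The proof is in Appendix B.3. The threshold $\tau$ balances the estimation error $2\tau$ against the selection error, which is of order $S\ell/\varepsilon$.

> **Algorithm 1: Borůvka with noisy spheres**
>
> **Input:** A dataset $X$, an edge set $E$, privacy parameters, and a kind of sphere.
>
> 1. Draw $H_v$ for every vertex $v$, and set $F\leftarrow\varnothing$.
> 2. For $t=1,2,\dots$, until $F$ is a spanning tree:
>    - Set $\varepsilon_t=\varepsilon/(2t(t+1))$.
>    - Each component independently chooses an outgoing arc $(u,v)$ with probability proportional to $\exp\big(-\varepsilon_tf_v(x_u)/(2S)\big)$.
>    - Merge as in Section 2.2.
> 3. Return $F$.

**Theorem 8.** *The full sequence of choices made by Algorithm 1 is $(\varepsilon,\delta)$-ρ-dist DP. With probability at least $1-1/n$, for all $t$, every choice in round $t$ has slack at most $76\,t(t+1)\rho\sqrt{\kappa\ell}/\varepsilon$.*

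Summing over the rounds and using the better kind of sphere gives the main theorem.

**Theorem 9.** *Let $0\le\delta\le1/n$ and $0<\varepsilon\le\ln(1/\delta)$. There is a polynomial-time $(\varepsilon,\delta)$-ρ-dist DP algorithm that, for every connected $E$ and every $X$, returns with probability at least $1-1/n$ a spanning tree $T$ with*

$$\mathrm{Cost}(T)\le\mathrm{OPT}+O\Big(\frac{n\rho}{\varepsilon}\big(\sqrt{k\ln n}+\ln n\big)\Big).$$

*The implied constant is absolute.*

The proofs are in Appendices B.4 and B.5. For other privacy parameters, one can apply Theorem 9 with $\min\{\delta,1/n,e^{-\varepsilon}\}$ in place of $\delta$.

## 3 LOWER BOUNDS FOR EUCLIDEAN GRAPHS

In this section $n$ is sufficiently large, $0<\varepsilon\le1$, and $0\le\delta\le\min\{1/n,\varepsilon^2\}$. The algorithm $M$ is an arbitrary $(\varepsilon,\delta)$-ρ-dist DP algorithm that outputs a spanning tree.

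**Theorem 10.** *There is an absolute constant $C_0$ such that the following holds. If $k\ge2C_0\ln n$ and $E$ is complete, then on some dataset in $\mathbb R^d$, with probability at least $1/2$, the error of $M$ is*

$$\Omega\Big(\frac{n\rho}{\varepsilon}\sqrt{k\ln(2n/k)}\Big).$$

The hard instance lies in dimension $q=\Theta(k)$. It has a root at the origin, $m=\Theta(n/q)$ random *hubs* near the root, and $N=n-m-1$ distant *satellites*. Each satellite saves length by attaching to a hub that is displaced in its direction. Privacy forces the displacement of a hub to correlate only weakly with the sum of its children's directions. The next lemma supplies directions for which these sums are short, however the children are assigned.

**Lemma 11.** *Let $m\ge11$, $qm\le N$ and $q\ge16\ln N$. There are unit vectors $a_1,\dots,a_N\in\mathbb R^q$, at pairwise distance at least 1, such that all pairwise disjoint sets $J_1,\dots,J_m\subseteq[N]$ satisfy*

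$$\sum_{i=1}^m\Big\|\sum_{j\in J_i}a_j\Big\|\le4N\sqrt{\frac{\ln m}{q}}.$$

Both statements are proved in Appendix B.6. For small $k$, we adapt the packing and reconstruction arguments used by Hladík and Tětek (2025), Imola et al. (2026) and Hu et al. (2026).

**Theorem 12.** *There is an absolute constant $c_0>0$ such that, for every $d\ge1$ and in each case below, some dataset satisfies*

$$\Pr\Big[\mathrm{Cost}(M(X))\ge c_0\sqrt n\cdot\mathrm{OPT}+\frac{c_0n\rho\Lambda}{\varepsilon}\Big]\ge\frac12.$$

*(a) $E$ is a suitable complete bipartite graph and $\Lambda=\ln n$.*

*(b) $E$ is complete and $\Lambda=\min\{d,\ln n\}$.*

The proof is in Appendix B.7. Appendix B.8 derives Theorem 3 and Corollary 4.

## 4 APPLICATIONS TO HIERARCHICAL CLUSTERING

Affinity clustering (Bateni et al., 2017) returns the partitions formed by successive rounds of Borůvka's algorithm. A cluster is charged the least weight of a tree in the graph that contains all its vertices, and the cost of a clustering is the total charge. Let $\mathcal C^*$ be a cheapest clustering with no singleton cluster.

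Without privacy, the first round gives a 2-approximation to $\mathcal C^*$. Zou et al. (2026) obtain the ratio $2(1+O(\eta))$ privately, with an additive term proportional to $1/\eta^2$. Algorithm 1 removes both dependencies on $\eta$.

**Theorem 13.** *Under the assumptions of Theorem 9, the whole hierarchy produced by its algorithm is $(\varepsilon,\delta)$-ρ-dist DP. The first-round clustering $\mathcal C$ has no singleton cluster. With probability at least $1-1/n$,*

$$\mathrm{cost}(\mathcal C)\le2\,\mathrm{cost}(\mathcal C^*)+O\Big(\frac{(n-|\mathcal C|)\rho}{\varepsilon}\big(\sqrt{k\ln n}+\ln n\big)\Big).$$

The proof is in Appendix B.9.

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Bateni, M., Behnezhad, S., Derakhshan, M., Hajiaghayi, M., Kiveris, R., Lattanzi, S., and Mirrokni, V. (2017). Affinity clustering: Hierarchical clustering at scale. *NeurIPS*.

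Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Epasto, A., Mirrokni, V., Narayanan, S., and Zhong, P. (2023). k-means clustering with distance-based privacy. *NeurIPS*.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.

Hladík, R. and Tětek, J. (2025). Near-universally-optimal differentially private minimum spanning trees. *FORC*.

Hu, H. B., Nguyen, D., and Rahimian, M. A. (2026). Matching under metric privacy. arXiv:2611.31208.

Imola, J., Pagh, R., and Retschmeier, L. (2026). Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877.

Jégou, H., Douze, M., and Schmid, C. (2011). Product quantization for nearest neighbor search. *IEEE TPAMI*, 33(1).

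Kenthapadi, K., Korolova, A., Mironov, I., and Mishra, N. (2012). Privacy via the Johnson–Lindenstrauss transform. arXiv:1204.2606.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Pagh, R., Retschmeier, L., Wu, H., and Zhang, H. (2025). Optimal bounds for private minimum spanning trees via input perturbation. *Proc. ACM Manag. Data*, 3(2).

Pinot, R. (2018). Minimum spanning tree release under differential privacy constraints. arXiv:1801.06423.

Sealfon, A. (2016). Shortest paths and distances with differential privacy. *PODS*.

Steinke, T. and Ullman, J. (2016). Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2).

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zou, Z., Epasto, A., Das, R., and Fan, C. (2026). Differentially private minimum spanning tree and clustering in Euclidean graphs. *AISTATS*, PMLR 300.

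## A Preliminaries

We use the following standard facts (see Ball, 1997, and Vershynin, 2018, for background). Here $\theta$ is a fixed unit vector and $t>0$.

- **(F1)** If $\gamma\sim\mathcal N(0,I_q)$, then $\Pr[\langle\gamma,\theta\rangle>t]\le e^{-t^2/2}$ and $\Pr[\|\gamma\|>2\sqrt q]\le e^{-q/2}$.
- **(F2)** If $\zeta\sim\mathrm{Lap}(b)$, with density $e^{-|\zeta|/b}/(2b)$, then $\Pr[|\zeta|>t]=e^{-t/b}$.
- **(F3)** Let $z\in\mathbb R^q$ have density proportional to $e^{-\|z\|/b}$. Then $\|z\|$ is Gamma distributed with shape $q$ and scale $b$. Thus $\mathbb E\|z\|=qb$ and $\mathbb Ee^{\|z\|/(2b)}=2^q$, so $\Pr[\|z\|>t]\le2^qe^{-t/(2b)}$. The direction $\omega=z/\|z\|$ is uniform, and $\Pr[|\langle\omega,\theta\rangle|>t]\le2e^{-qt^2/2}$.
- **(F4)** A linear combination of independent uniform signs, with squared coefficients summing to at most $V$, exceeds $t$ with probability at most $e^{-t^2/(2V)}$.
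- **(F5)** There is a set $\mathcal U$ of at most $5^q$ unit vectors such that $\|x\|\le2\max_{\theta\in\mathcal U}\langle x,\theta\rangle$ for all $x\in\mathbb R^q$.

**Lemma 14** (Group privacy). *Let $M$ be $(\varepsilon,\delta)$-ρ-dist DP with $\rho=1$, $\varepsilon\le1$ and $\delta\le\varepsilon^2$. If $X,X'$ differ in one point, by distance at most $t/\varepsilon$, then for every event $O$,*

$$\Pr[M(X)\in O]\le e^{t+1}\big(\Pr[M(X')\in O]+\sqrt\delta\big).$$

*Proof.* Move the point in $g=\lceil t/\varepsilon\rceil$ steps and apply Definition 1 at each step. The multiplicative factor is $e^{g\varepsilon}\le e^{t+1}$. The additive term is $\delta\sum_{i=0}^{g-1}e^{i\varepsilon}\le e^{g\varepsilon}\delta/\varepsilon\le e^{t+1}\sqrt\delta$. □

## B Missing Proofs

### B.1 Proof of Theorem 5

By the triangle inequality, moving a point by at most 1 changes the density of its noisy version by a factor of at most $e^\varepsilon$. This proves privacy.

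Let $T$ be the output, and let $T^*$ be a fixed MST of $X$. Since $T$ is optimal for the noisy points,

$$\mathrm{Cost}(T)-\mathrm{OPT}\le\sum_v\big(\deg_T(v)+\deg_{T^*}(v)\big)\|z_v\|.$$

By (F3), the terms involving $T^*$ have total expectation at most $2nd/\varepsilon$.

The noisy points are almost surely distinct. Two edges of their MST at a common vertex make an angle of at least $\pi/3$, since otherwise the third side of the triangle could replace the longer edge at lower cost. The unit directions of the edges at a vertex are therefore at pairwise distance at least 1. Balls of radius $1/2$ around them pack into a ball of radius $3/2$, so $\deg_T(v)\le3^d$. Hence

$$\sum_v\deg_T(v)\|z_v\|\le\frac{8nd}{\varepsilon}+3^d\sum_v\Big(\|z_v\|-\frac{4d}{\varepsilon}\Big)_+.$$

Integrating the tail in (F3) gives $\mathbb E(\|z_v\|-4d/\varepsilon)_+\le(2/\varepsilon)(2/e^2)^d$. Since $6<e^2$, the last term above has expectation at most $2n/\varepsilon$. The total is at most $12nd/\varepsilon$. □

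### B.2 Proof of Lemma 6

In each weakly connected piece, the retained arcs form a tree directed toward a root. Each piece has at least two components. Thus $F$ remains a forest, and the number of components at least halves in every round.

For a forest $F$, let $\mathrm{OPT}(F)$ be the least cost of a spanning tree containing $F$. Let $C$ be a component of $F$, let $\mu(C)$ be the least weight of an edge leaving $C$, and let $e$ be any edge leaving $C$. We claim that

$$\mathrm{OPT}(F+e)\le\mathrm{OPT}(F)+w_e-\mu(C). \tag{2}$$

Take a tree $T$ attaining $\mathrm{OPT}(F)$. If $e\in T$, the claim is immediate. Otherwise the cycle in $T+e$ contains a second edge $e'$ leaving $C$. We have $e'\notin F$ and $w_{e'}\ge\mu(C)$, so the tree $T+e-e'$ proves (2).

Within a round, add the retained arcs in increasing order of the depth of their tail components. When the arc of $C$ is added, no retained arc of this round entering $C$ has been added yet. So $C$ is still a component, and (2) applies with $w_e-\mu(C)$ equal to the slack. Summing (2) over all retained arcs proves the lemma. □

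### B.3 Proof of Lemma 7

We start with a deterministic observation. Write $w=w_{uv}$ and $f=f_v(x_u)$, and suppose that for some $t>0$,

$$|\langle x_u-x_v,z_v\rangle|\le wt\quad\text{and}\quad|\xi_v|\le t^2. \tag{3}$$

Then (1) gives

$$(w-t)^2-2t^2\le P_v(x_u)\le(w+t)^2. \tag{4}$$

Take $t=\tau$. The upper bound gives $f\le w+\tau$. The lower bound and $f\ge\tau$ give $(w-\tau)^2\le f^2+2\tau^2\le(f+\tau)^2$, so $w\le f+2\tau$. To prove (a), it therefore suffices to establish (3) with $t=\tau$ for all pairs.

**Gaussian spheres.** By (F1) and (F2), for any fixed $\theta$ with $\|\theta\|\le1$,

$$\Pr[|\langle z_v,\theta\rangle|>t]\le2e^{-\kappa t^2/B^2},\qquad\Pr[|\xi_v|>t^2]=e^{-\kappa t^2/B^2}. \tag{5}$$

The exponential equals $e^{-\ell}$ at $t=\tau$, and equals $\delta^7$ at $t=B$. Also $B\ge1$, because $\varepsilon\le\ln(1/\delta)$.

*(a)* Apply (5) with $t=\tau$ and take a union bound over all ordered pairs.

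*(b)* The spheres are independent, so it suffices to consider the one belonging to the moved point. Given that point $x$, the density of $(y,c)$ is a constant independent of $x$ times

$$\exp\Big(-\frac{\|y-x\|^2+\big|c-\|y-x\|^2\big|}{2\sigma^2}\Big).$$

Let $x'=x+h$ with $\|h\|\le1$, and write $y=x+z$. Then

$$\|y-x'\|^2-\|y-x\|^2=\|h\|^2-2\langle z,h\rangle.$$

On the set where $|\langle z,h\rangle|\le B$, the logarithm of the density ratio is therefore at most

$$\frac{1+2B}{\sigma^2}\le\frac{3B}{\sigma^2}=\frac{6\kappa}{B}=\frac\varepsilon4.$$

Under $x$, the complement of this set has probability at most $2\delta^7\le\delta/2$. This proves (b).

*(c)* Let $h=x'_u-x_u$, which is fixed before the noise is drawn. By (5), except with probability $5n\delta^7\le\delta/2$, every $v\ne u$ satisfies both $|\langle z_v,h\rangle|\le B$ and (3) with $t=B$. Here we used $\delta\le1/n$ and $n\ge2$.

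On this event, (4) gives $(w-B)^2\le f^2+2B^2$, so $w\le f+3B$. Hence

$$|P_v(x'_u)-P_v(x_u)|=\big|2\langle h,x_u-x_v-z_v\rangle+\|h\|^2\big|\le2w+2B+1\le2f+9B.$$

Put $f'=f_v(x'_u)$. Taking a maximum with $\tau^2$ does not increase differences, and $f,f'\ge\tau$. Therefore

$$|f'-f|=\frac{|f'^2-f^2|}{f+f'}\le2+\frac{9B}{2\tau}\le\frac{7B}{\tau}=S.$$

**Pure spheres.** Here $B=6b\kappa$ and $\tau=6b\sqrt{\kappa\ell}$.

*(a)* By (F2), (F3) and $\kappa\ge\ell$, except with probability $(2n+2n^2)e^{-\ell}$, the following hold for all $u\ne v$:

$$\|z_v\|\le4b\kappa,\qquad|\zeta_v|\le b\ell,\qquad|\langle x_u-x_v,z_v\rangle|\le w_{uv}\|z_v\|\sqrt{2\ell/\kappa}.$$

The last bound is at most $w_{uv}\tau$. Moreover $|r_v|\le5b\kappa\le B$, so $c_v=r_v^2$. It follows that

$$|\xi_v|\le|\zeta_v|\big(2\|z_v\|+|\zeta_v|\big)\le9b^2\kappa\ell\le\tau^2.$$

This establishes (3) with $t=\tau$.

*(b)* Given $x$, the density of $(y,r)$ is a constant independent of $x$ times

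$$\exp\Big(-\frac{\|y-x\|+\big|r-\|y-x\|\big|}{b}\Big).$$

Moving $x$ by at most 1 changes the exponent by at most $2/b=\varepsilon/2$. The sphere is a function of $(y,r)$.

*(c)* We always have $0\le c_v\le B^2$. Regard $f_v(x)$ as a continuous function of $R=\|x-y_v\|$. It is constant where $R^2-c_v\le\tau^2$. Elsewhere its derivative is

$$\sqrt{1+\frac{c_v}{R^2-c_v}}\le\sqrt{1+B^2/\tau^2}\le S.$$

So $f_v$ is $S$-Lipschitz for every outcome of the noise. □

### B.4 Proof of Theorem 8

**Privacy.** Fix neighbors $X,X'$ that differ at $u$, and a set $O$ of choice sequences. For any value of $H$, let $K_X(H)$ be the probability that Step 2, run with spheres $H$ and data $X$, produces a sequence in $O$. Call $H$ *stable* if it satisfies the conclusion of Lemma 7(c).

Fix a stable $H$ and the choices made before round $t$. These choices determine the current components. A component not containing $u$ has the same selection probabilities under $X$ and $X'$, because its arcs into $u$ depend on $u$ only through $H_u$. For the component containing $u$, each score $f$ changes by at most $S$. Each sampling weight, and hence also their sum, changes by a factor of at most $e^{\varepsilon_t/2}$. Each selection probability thus changes by a factor of at most $e^{\varepsilon_t}$.

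Since $\sum_t\varepsilon_t\le\varepsilon/2$, every stable $H$ satisfies

$$K_X(H)\le\varphi(H):=\min\{1,e^{\varepsilon/2}K_{X'}(H)\}.$$

Write $\mathbb E_X$ for expectation over spheres drawn from $X$. The inequality in Lemma 7(b) extends from events to $[0,1]$-valued functions, by integrating over level sets. Using first (c) and then (b), we obtain

$$\mathbb E_XK_X\le\mathbb E_X\varphi+\frac\delta2\le e^{\varepsilon/2}\,\mathbb E_{X'}\varphi+\delta\le e^\varepsilon\,\mathbb E_{X'}K_{X'}+\delta.$$

This is the required privacy inequality.

**Utility.** Condition on $H$ and on the earlier choices. An arc whose score exceeds the minimum by more than $2S\ell/\varepsilon_t$ is chosen with probability at most $e^{-\ell}$. Each choice is among at most $n^2$ arcs, and there are at most $2n$ choices in total by Lemma 6.

So, except with probability $(2n^3+4n^2)n^{-7}\le1/n$, no such arc is chosen and the conclusion of Lemma 7(a) holds. Every slack in round $t$ is then at most

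$$4\tau+\frac{2S\ell}{\varepsilon_t}=\big(96+28t(t+1)\big)\frac{\sqrt{\kappa\ell}}{\varepsilon}\le76\,t(t+1)\frac{\sqrt{\kappa\ell}}{\varepsilon}.\qquad□$$

### B.5 Proof of Theorem 9

We have $\sum_{t\ge1}2^{1-t}t(t+1)=16$. By Lemma 6 and Theorem 8, Algorithm 1 therefore has error $O(n\sqrt{\kappa\ell}/\varepsilon)$ with probability at least $1-1/n$. It remains to achieve $\kappa=O(k+\ln n)$.

If $k=\ln(1/\delta)$, use Gaussian spheres.

If $k=d$, pad the points with zeros to dimension $\kappa=\max\{d,\lceil\ell\rceil\}$ and use pure spheres.

If $k=n$, let $\kappa=\max\{n+1,\lceil\ell\rceil\}$. Compute $n$ vectors in $\mathbb R^\kappa$ with the same Gram matrix as $X$. Apply a uniformly random orthogonal matrix $U$ to all of them, and run Algorithm 1 on the result with pure spheres. All distances are preserved, so the utility bound is unchanged.

To check privacy in this last case, recall that two tuples in $\mathbb R^\kappa$ with the same Gram matrix differ by an orthogonal map. The law of the rotated tuple thus depends only on the Gram matrix. Neighbors $X,X'$ together span at most $n+1$ dimensions, so there is a linear isometry $\Phi$ from their joint span into $\mathbb R^\kappa$. The two rotated inputs have the laws of $U\Phi X$ and $U\Phi X'$. For every fixed $U$, these datasets are neighbors. Apply Theorem 8 and average over $U$.

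The algorithm uses standard linear algebra and $O(\log n)$ passes over the edges, so it runs in polynomial time. □

### B.6 Proofs of Lemma 11 and Theorem 10

*Proof of Lemma 11.* Draw the $a_j$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. By (F4), the probability that some pair has inner product above $1/2$ is at most $\frac12N^2e^{-q/8}\le\frac12$. If no pair does, all pairwise distances are at least 1.

Fix disjoint sets $J_i$ and vectors $\theta_i\in\mathcal U$, with $\mathcal U$ as in (F5). The quantity $\sum_i\sum_{j\in J_i}\langle a_j,\theta_i\rangle$ is a combination of independent signs whose squared coefficients sum to at most $N/q$. By (F4), it exceeds $2N\sqrt{(\ln m)/q}$ with probability at most $m^{-2N}$.

There are at most $(m+1)^N5^{qm}\le(5(m+1))^N$ choices of the sets and vectors. For $m\ge11$, the union bound is strictly less than $1/2$. Hence some outcome avoids both kinds of failure, and (F5) gives the claimed inequality for it. □

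*Proof of Theorem 10.* Let $C_0\ge2048$ be a sufficiently large constant. Set

$$q=\lfloor\min\{k,n/C_0\}\rfloor,\qquad m=\Big\lfloor\frac n{2q}\Big\rfloor,\qquad N=n-m-1,$$

$$s=\frac{\sqrt q}{2048\,\varepsilon},\qquad L=32sq.$$

Then $C_0\ln n\le q\le d$ and $\sqrt\delta\le e^{-q/2}$. Also $m\ge\lfloor C_0/2\rfloor$ and $N\ge n/2\ge qm$, so Lemma 11 provides vectors $a_1,\dots,a_N$.

Place the root at 0 and satellite $j$ at $La_j$. Place hub $i$ at $s\gamma_i$, where the $\gamma_i\sim\mathcal N(0,I_q)$ are independent. For a spanning tree $T$ rooted at the root vertex, let $J_i(T)$ be the set of satellites whose parent is hub $i$, and let $A_i(T)=\sum_{j\in J_i(T)}a_j$. Write $T=M(X)$.

**Step 1: privacy limits the correlations.** Let $T'$ be the output of $M$ when hub $i$ is placed at 0 instead. This tree is independent of $\gamma_i$, so (F1) gives

$$\Pr\Big[\langle\gamma_i,A_i(T')\rangle>\frac{\sqrt q}{16}\|A_i(T')\|\Big]\le e^{-q/512}.$$

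Fix $\gamma_1,\dots,\gamma_m$ with $\|\gamma_i\|\le2\sqrt q$. The two datasets then differ in one point, by at most $2s\sqrt q=q/(1024\varepsilon)$. Apply Lemma 14 to the set of trees satisfying the inequality inside the probability above, and average over the $\gamma$'s. The probability that $\|\gamma_i\|\le2\sqrt q$ and $T$ satisfies that inequality is at most

$$e^{q/1024+1}\big(e^{-q/512}+e^{-q/2}\big)\le6e^{-q/1024}.$$

By (F1) and a union bound, except with probability $7ne^{-q/1024}\le7/n$, every hub satisfies

$$\|\gamma_i\|\le2\sqrt q\quad\text{and}\quad\langle\gamma_i,A_i(T)\rangle\le\frac{\sqrt q}{16}\|A_i(T)\|. \tag{6}$$

**Step 2: the private tree is long.** Consider the edge from satellite $j$ to its parent. If the parent is the root or another satellite, this edge has length at least $L$. If the parent is hub $i$, projecting onto $a_j$ shows that its length is at least $L-s\langle a_j,\gamma_i\rangle$. These $N$ edges are distinct. Under (6), Lemma 11 gives

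$$\mathrm{Cost}(T)\ge NL-s\sum_i\langle\gamma_i,A_i(T)\rangle\ge NL-\tfrac14sN\sqrt{\ln m}. \tag{7}$$

**Step 3: the optimal tree is short.** Call satellite $j$ *good* if $\langle a_j,\gamma_i\rangle\ge\sqrt{\ln m}$ for some $i$. A standard Gaussian exceeds $\sqrt{\ln m}$ with probability $m^{-1/2-o(1)}$. The hubs are independent, so for large $C_0$ each satellite fails to be good with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the satellites are good.

Suppose this event and (6) both hold. Join each good satellite to a hub witnessing that it is good. Join all hubs and all remaining satellites to the root. The edges from hubs to the root cost at most

$$2sm\sqrt q\le\frac{2sN}{\sqrt q}\le\frac{sN}{16}.$$

Since $\sqrt{L^2+t}\le L+t/(2L)$ for $t\ge-L^2$, the edge of a good satellite has length at most

$$L-s\sqrt{\ln m}+\frac{4s^2q}{2L}=L-s\sqrt{\ln m}+\frac s{16}.$$

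Therefore

$$\mathrm{OPT}\le NL-\tfrac12sN\sqrt{\ln m}+\tfrac18sN. \tag{8}$$

By (7) and (8), the error is at least $\frac18sN\sqrt{\ln m}$ with probability at least $3/4-7/n\ge1/2$. By averaging, the same holds for some fixed position of the hubs. Finally, $q=\Theta(k)$, $N\ge n/2$ and $\ln m=\Omega(\ln(2n/k))$. □

### B.7 Proof of Theorem 12

*(a)* Let $W$ be a set of $m=\lfloor\sqrt n\rfloor$ vertices, and let $E$ consist of all edges between $W$ and its complement. Let $D=(\ln n)/(4\varepsilon)$. In the dataset $X_0$, which lies on a line, the vertices of $W$ are at $D$ and all others are at 0. For $v\in W$, obtain $X_v$ by moving $v$ to 0.

In any spanning tree, the degrees in $W$ sum to $n-1$, so at most one of them is at least $n/2$. Hence some $v\in W$ has degree at least $n/2$ in $M(X_0)$ with probability at most $1/m$. By Lemma 14, the corresponding probability for $M(X_v)$ is at most

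$$e\,n^{1/4}\big(1/m+n^{-1/2}\big)\le\tfrac12.$$

In $X_v$, every edge not incident to $v$ has length $D$. So with probability at least $1/2$, the output costs at least $(n/2-1)D$. On the other hand, $\mathrm{OPT}=(m-1)D\le\sqrt n\,D$. This proves (a).

*(b)* Let $q=\min\{d,\lfloor(\ln n)/10\rfloor\}$, $m=100^q\le\sqrt n$ and $D=q/\varepsilon$. By comparing volumes, a maximal $(D/200)$-separated subset of a ball of diameter $D$ in $\mathbb R^q$ has at least $m$ points. Fix $m$ of them as *sites*, and place each vertex at an independent uniformly random site. Then $\mathrm{OPT}\le mD\le\sqrt n\,D$.

Call $v$ *lucky* in a tree if it has degree at most 3 and a tree neighbor $u$ with $x_u=x_v$. Suppose we run $M$ after resetting point $v$ to a fixed site. The original $x_v$ is then independent of the output and the other points. So $v$ is lucky, with respect to the original positions, with probability at most $3/m$.

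Apply Lemma 14 for each fixed $X$, and average over $X$. This gives

$$\Pr[v\text{ is lucky in }M(X)]\le e^{q+1}\big(3\cdot100^{-q}+n^{-1/2}\big)\le\frac{3e^2}{100}+e\,n^{-2/5}\le\frac14.$$

By Markov's inequality, with probability at least $1/2$, at most $n/2$ vertices are lucky. Every tree has at least $2n/3$ vertices of degree at most 3. Thus at least $n/6$ vertices have all their tree edges of length at least $D/200$, and the tree costs at least $nD/2400$. Fixing $X$ by averaging proves (b). □

### B.8 Proofs of Theorem 3 and Corollary 4

For large $n$ we have $c_0\sqrt n\ge1$, so Theorem 12 bounds the additive error. Part (a) gives $\Omega(n\ln n/\varepsilon)$. This proves Theorem 3 when $k<2C_0\ln n$. For larger $k$, combine it with Theorem 10.

If $k\le n^{1-c}$, then $\ln(2n/k)\ge c\ln n$. Theorems 3 and 9 then give the first bound of Corollary 4.

Now let $E$ be complete. There are three cases.

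- If $k<\ln n$, then $k=d$. Theorem 5 with Markov's inequality gives the upper bound, and Theorem 12(b) gives the lower bound.
- If $\ln n\le k<2C_0\ln n$, use Theorems 9 and 12(b).
- If $k\ge2C_0\ln n$, use Theorems 9 and 10. □

### B.9 Proof of Theorem 13

The hierarchy is a function of the sequence of choices, which is private by Theorem 8 and Appendix B.5. Every vertex merges with another in the first round, so $\mathcal C$ has no singleton cluster.

For utility, we use the charging argument of Bateni et al. (2017) and Zou et al. (2026). Let $\nu(v)$ be the least weight of an edge at $v$. For each cluster of $\mathcal C^*$, every member $v$ is incident to an edge of that cluster's tree, and this edge has weight at least $\nu(v)$. Each edge of the tree is counted at most twice. Hence $\sum_v\nu(v)\le2\,\mathrm{cost}(\mathcal C^*)$.

The first round retains $n-|\mathcal C|$ arcs. They have distinct tails and connect each cluster of $\mathcal C$. By Theorem 8, with probability at least $1-1/n$,

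$$\mathrm{cost}(\mathcal C)\le\sum_v\nu(v)+152\,(n-|\mathcal C|)\frac{\sqrt{\kappa\ell}}{\varepsilon}.$$

Since $\kappa=O(k+\ln n)$, the theorem follows. □
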